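# Linearly Many Parameters Provably Connect Trained Networks, but Not All Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independently trained neural nets can often be joined by a path along which the training loss does not rise. Unconditional proofs of this phenomenon need a layer with about as many neurons as there are samples, although $O(n/d)$ neurons already fit $n$ samples in dimension $d$. We determine what happens between these two widths for ReLU nets on Gaussian inputs. First, width of order $n$ is necessary for a connected landscape: up to width $n/20$, suitable labels give two-layer nets isolated interpolants and spurious valleys. Second, training can avoid these obstructions. For any depth and any labels, first-layer width $O(n/d+\log n)$ and logarithmic width elsewhere suffice for independent runs of gradient flow from large mirrored initializations to be connected with no loss barrier. This holds for the logistic loss, and for the squared loss with small weight decay, and it persists after training has left the kernel regime.

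## 1 Introduction

The training loss of a neural net is non-convex, so one might expect different runs to end in separate valleys. Garipov et al. (2018) and Draxler et al. (2018) found instead that trained nets are joined by curves of almost constant loss. This is known as *mode connectivity*.

Two kinds of explanation are available. The first shows that every sublevel set of the loss is connected. It requires a layer of width at least the sample size $n$ (Nguyen, 2019, 2021), as does the related absence of spurious valleys (Venturi et al., 2019). The second kind uses properties of the trained weights, such as stability under dropout (Kuditipudi et al., 2019; Nguyen et al., 2021). These properties are either assumed, or proved up to an error that vanishes as the width grows (Shevchenko and Mondelli, 2020).

Fitting the data takes only $O(n/d)$ neurons, or $O(n)$ parameters (Baum, 1988; Bubeck et al., 2020). To our knowledge, two questions about the range between $n/d$ and $n$ have remained open:

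1. Is width $n$ needed only for contrived inputs, or also for random ones?
2. Are trained nets connected when there are only $O(n)$ parameters, without any assumption on the trained weights?

**Our Contributions.** We answer the first question for Gaussian inputs, and the second for gradient flow from large mirrored initialization. The two answers give different thresholds.

Our main observation is that, from width about $n/d$ on, the interpolants of any labels have one distinguished component. A cone around a random mirrored initialization lies inside these components. Training fits the data before it leaves this cone. Afterwards it may replace all its features, but its loss is too small for it to change component.

In summary:

1. On Gaussian inputs, two-layer ReLU nets have connected sublevel sets for all labels only at width $\Theta(n)$ (Theorem 2.1).
2. Any two nets with $2\lceil n/d\rceil+2$ unused neurons in the first layer, and two in each later layer, are connected with no barrier (Proposition 3.2).
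3. Trained nets of any depth are connected with no barrier at first-layer width $O(n/d+\log n)$ (Theorems 3.5 and 3.6). For two-layer regression with $n\ge d\log n$, this is within a constant factor of the width needed to interpolate at all.

## 2 Motivating Example: Disconnected Minimizers on Gaussian Inputs

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d)$ and $\sigma(z)=\max\{z,0\}$. Consider the two-layer net and loss

$$f_i(\theta)=\sum_{j=1}^m a_j\sigma(w_j^\top x_i),\qquad \mathcal L(\theta)=\tfrac12\|f(\theta)-y\|^2 .$$

Throughout the paper, $K:=2\lceil n/d\rceil+2$. If $m\ge K$, every label vector can be fitted (Lemma C.1). A *spurious valley* is a path component of a sublevel set on which the loss is bounded away from its global minimum.

**Theorem 2.1.** There is an absolute constant $C$ such that, if $d\ge C\log^2 n$ and $n\ge Cd\log^2 n$, the following holds with probability at least $1-C/n$, simultaneously for all widths $K\le m\le n/20$.

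1. For some labels, there is an interpolant whose path component in the zero-loss set consists only of its rescalings $(a_j/t_j,\,t_jw_j)$ with $t_j>0$. The zero-loss set is disconnected even modulo permutations of the neurons.
2. For a nonempty open set of labels, $\mathcal L$ has a spurious valley.

At width $n+K$ all sublevel sets are connected (Section 3.2), so the order $n$ is tight. The obstruction survives with $nd/20$ parameters for $n$ constraints.

**Key Proof Insight.** We give the samples three roles. Samples with label zero confine every neuron to a narrow cone. A sum of labels fixes the total mass of the neurons. Finally, each neuron has a private sample that no other neuron sees, and sits at the unique point of the cone that fits this sample with the least mass. No neuron can then move. See Appendix B.

Below width $n/20$, an explanation of mode connectivity that covers all labels must therefore use how the solutions were found.

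## 3 Mode Connectivity with Linearly Many Parameters

### 3.1 Theoretical Setup

We consider fully connected ReLU nets with $H\ge1$ hidden layers of even widths $m_1,\dots,m_H$:

$$h_0(x)=x,\qquad h_l(x)=\sigma(W_lh_{l-1}(x)),\qquad f_i(\theta)=a^\top h_H(x_i).$$

The map $f$ takes values in $\mathbb R^n$ and is positively homogeneous of degree $L=H+1$. Let $X$ have rows $x_i^\top$. The inputs are in *general position* if any $d$ of them are linearly independent. We always take $2\le d\le n$.

**Assumption 3.1.** The inputs are i.i.d. $\mathcal N(0,I_d)$, and $n\le d^q$ for a fixed $q$. For a sufficiently large $C=C(q)$,

$$m_1\ge C(n/d+\log n),\qquad m_l\ge C\log(nH)\quad(l\ge2).$$

At fixed depth, this allows nets with $O(n+d\log n)$ parameters. The labels are arbitrary and may depend on the inputs.

We use the *mirrored initialization*, which makes the initial output zero (Chizat et al., 2019). Draw a net $\omega=(W_1,\dots,W_H,a)$ of half the widths, with independent centered Gaussian entries and any positive variance for each layer. Let $\bar\theta$ consist of two copies of $\omega$ with opposite signs:

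$$\bar W_1=\begin{pmatrix}W_1\\W_1\end{pmatrix},\qquad \bar W_l=\begin{pmatrix}W_l&0\\0&W_l\end{pmatrix},\qquad \bar a=\begin{pmatrix}a\\-a\end{pmatrix}.$$

All weights, including the zero blocks, are trained. A *run* is any absolutely continuous solution of

$$\dot\theta\in-\partial\mathcal L_\lambda(\theta),\qquad \mathcal L_\lambda=\mathcal L+\tfrac\lambda2\|\theta\|^2,\qquad \theta(0)=\alpha\bar\theta,$$

where $\partial$ is the Clarke subdifferential. Two nets $\theta,\theta'$ are connected with *no barrier* if a continuous path joins them on which $\mathcal L\le\max\{\mathcal L(\theta),\mathcal L(\theta')\}$.

### 3.2 The Main Component

A neuron is *idle* if its outgoing weights are zero. A net is *slack* if it has at least $K$ idle neurons in the first hidden layer and at least two in each later one. Define

$$\mathcal M:=\{\theta:\ \theta\text{ is joined to a slack net by a path on which } f \text{ is constant}\}.$$

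This set is invariant under positive scaling and under permutations of the neurons.

**Proposition 3.2.** Suppose the inputs are in general position. Any $\theta,\theta'\in\mathcal M$ are joined by a path on which $f$ stays in the segment $[f(\theta),f(\theta')]$. In particular, they have no barrier for any loss that is convex in the outputs.

Thus $\mathcal M\cap f^{-1}(y)$, when nonempty, is a single path component of the interpolants of $y$. We call it the *main component*.

If $H=1$ and $m_1\ge n+K$, every net lies in $\mathcal M$. Indeed, while more than $n$ neurons are in use, their activation vectors are linearly dependent. We can move the output weights along this dependence until one of them vanishes.

### 3.3 Kernel Regime

Call $(X,\omega)$ *regular* if the inputs are in general position and there are $\rho,\nu,G>0$ such that the closed ball $\mathcal B$ of radius $\rho$ around $\bar\theta$ has three properties:

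- $\mathcal B\subset\mathcal M$;
- $f$ is polynomial on a neighborhood of $\mathcal B$;
- on $\mathcal B$, the Jacobian $J$ of $f$ satisfies $\nu^2I_n\preceq JJ^\top\preceq G^2I_n$.

By scale invariance, the whole cone $\{s\phi:s>0,\ \phi\in\mathcal B\}$ then lies in $\mathcal M$.

**Theorem 3.3.** Under Assumption 3.1, $(X,\omega)$ is regular with probability at least $1-C/n$.

**Key Proof Insight.** A fraction of the first-layer neurons can produce any small output. The remaining first-layer neurons can then equal their twins and be merged with them. We use the freed neurons to inject a separate signal for each sample. This signal holds the output fixed while we empty the upper layers, starting from the top. See Appendix D.

For two-layer nets, one more logarithm in the width makes the constants polynomial.

**Proposition 3.4.** In Theorem 3.3, let $H=1$, use unit variances, and suppose $C(n/d)\log n\le m_1\le n$. Then, with probability at least $1-C/n$, one can take $\rho^{-1},\nu^{-1},G,\|\bar\theta\|\le n^{C}$.

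### 3.4 Rich Regime

We now compare two runs on the same data, with regular initializations $\omega$ and $\omega'$. Each run has its own hyperparameters and thresholds, and primes refer to the second run. By Theorem 3.3, both are regular with probability at least $1-2C/n$.

#### 3.4.1 Classification

Let $y\in\{\pm1\}^n$, $\mathcal L=\sum_i\log(1+e^{-y_if_i})$ and $\lambda=0$.

**Theorem 3.5.** If $\alpha^L\ge8n^2/(\nu\rho)$, the run reaches loss $1/2$ at a finite time $T$. For two such runs, $\theta(t)$ and $\theta'(t')$ are connected with no barrier for all $t\ge T$ and $t'\ge T'$.

This covers the whole late phase, in which the direction of the weights approaches a KKT point of the margin maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020).

#### 3.4.2 Regression

Let $y\in\mathbb R^n$ and $\mathcal L=\frac12\|f-y\|^2$.

**Theorem 3.6.** There are $\alpha_0,A,\lambda_0>0$, depending only on $(X,\omega,y)$, with the following property. For $\alpha\ge\alpha_0$ and $0<\lambda\le1$, put $T=\lambda^{-1}\log(2\alpha/\alpha_0)$. Call a net *late* if it lies in the closure of $\{\theta(t):t\ge T\}$. For two such runs:

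1. Any two late nets are joined by a path with loss at most $\max\{A\lambda,A'\lambda'\}$.
2. If $\lambda\le\lambda_0$ and $\lambda'\le\lambda_0'$, any two late nets are connected with no barrier.
3. Every limit of late nets as $\lambda\to0$ is an interpolant in the main component. Any two such limits are joined by a path of exactly zero loss.

In the setting of Proposition 3.4 with $\|y\|\le n$, the proof gives $\alpha_0,A\le n^{O(1)}$. For $H=1$ the width cannot be reduced below $n/d$, since the outputs of a net of width $m$ form a set of dimension at most $md$.

**Remark 3.7.** Late nets need not resemble their initialization. They include a critical point of $\mathcal L_\lambda$, and for small $\rho$ the cone over $\mathcal B$ contains none. Indeed, at a critical point $s\phi$, the vector $\phi$ lies in the row space of $J(\phi)$. This forces $\nu\|\phi\|\le\|J(\phi)\phi\|=L\|f(\phi)\|\le LG\rho$.

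**Key Proof Insight.** We use the rescaling of Lyu et al. (2024): weight decay shrinks the norm like $\alpha e^{-\lambda t}$ while the direction stays near $\bar\theta$. At time $T$ the net is still in $\mathcal M$, and its regularized loss is $O(\lambda)$ however large $\alpha$ was. To connect two late nets, we retrace both runs to this time and apply Proposition 3.2. A retraction between low sublevel sets removes the remaining barrier. See Appendix E.

## 4 Conclusion

On Gaussian inputs, connecting all minimizers of a two-layer ReLU net takes width $\Theta(n)$. Connecting the trained nets studied here takes only $O(n/d+\log n)$, at any depth.

The results have limits. The positive theorems concern gradient flow from large mirrored initialization, for nets with scalar output and no biases. They control the unregularized loss, and $\lambda_0$ is not explicit. The labels in Theorem 2.1 depend on the inputs. We leave open whether small initialization also selects the main component, and whether other components exist for random labels.

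## A Additional Related Works

**Connecting Paths.** Freeman and Bruna (2017) bound the barrier for wide two-layer ReLU nets. Şimşek et al. (2021) connect the permuted copies of a minimizer using one extra neuron per layer. Nguyen et al. (2021) reduce the width to order $\sqrt n$ in the last two layers, under assumptions on the learned features. Copying a neuron into an idle one, and emptying a net from the top down, are techniques from Kuditipudi et al. (2019).

**Obstructions.** Kuditipudi et al. (2019) construct disconnected minimizers, and Sharifnassab et al. (2020) construct bad local minima at width close to $n$. Both choose the inputs. The use of nonnegative activations to keep the loss positive in a valley appears in Venturi et al. (2019).

**Narrow Nets.** Zhang et al. (2021) use mirrored initialization to fit data at width $2n/d$ with smooth activations. Karhadkar et al. (2024) show that most activation regions of mildly overparameterized ReLU nets have a full-rank Jacobian. Lemma D.2 uses a generic-rank argument of the same kind.

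**Motion Along Interpolants.** Boursier et al. (2025) describe how small weight decay moves a smooth model along a manifold of minimizers. We need only that the loss stays small during this motion.

## B Proof of Theorem 2.1

Fix a unit vector $e$, and write $x^\perp$ for the component of $x$ orthogonal to $e$. Put $\tau=1/(100\sqrt{\log n})$ and $I=\{1,\dots,\lfloor n/2\rfloor\}$. Define

$$N=\{i\in I:e^\top x_i\le-\tau\},\qquad P=\{j\notin I:-2\le e^\top x_j\le-1\},$$

$$\mathcal C=\{w:x_i^\top w\le0\ \ \forall i\in N\},\qquad S(w)=\sum_{i\in I}\sigma(x_i^\top w),\qquad Q=\{w\in\mathcal C:S(w)\le1\}.$$

By Hoeffding's inequality, $|P|\ge n/20$ except with probability $e^{-\Omega(n)}$.

**Step 1: the cone is narrow.** We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension at most $d$, with probability at least $1-1/n$, every set in the class of measure at least $\varepsilon=C_1d\log n/n$ contains some $x_i$ with $i\in I$. Our hypotheses give $\varepsilon\le\tau$.

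Applied to the halfspaces $\{x:w^\top x>0\}$, this gives $S(w)>0$ for all $w\ne0$. Hence $Q$ is a bounded polytope.

Next apply it to the sets $\{x:e^\top x\le-\tau,\ w^\top x>0\}$. Such a set has measure at least $\angle(w,e)/(2\pi)-\tau$. Hence $N\neq\emptyset$, and every nonzero $w\in\mathcal C$ has angle at most $4\pi\tau$ with $e$. It can therefore be written as

$$w=t(e+v),\qquad t>0,\quad v\perp e,\quad\|v\|\le26\tau. \tag{1}$$

**Step 2: each sample of $P$ gets its own neuron.** With probability $1-O(1/n)$, all $i\ne j$ satisfy

$$\|x_j^\perp\|\ge\sqrt d/2,\qquad \langle x_i^\perp,x_j^\perp\rangle\le\sqrt{6\log n}\,\|x_j^\perp\|.$$

For $j\in P$, consider $w=e+3x_j^\perp/\|x_j^\perp\|^2$. It satisfies $x_j^\top w\ge1$. It lies in $\mathcal C$, because $x_i^\top w\le-\tau+6\sqrt{6\log n/d}<0$ for $i\in N$. Therefore

$$\gamma_j:=\max_{w\in Q}x_j^\top w>0.$$

The maximizer $w_j^\circ$ is almost surely unique, since $x_j$ has a density and is independent of the polytope $Q$. By homogeneity, $S(w_j^\circ)=1$ and

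$$x_j^\top w\le\gamma_jS(w)\quad\text{for all }w\in\mathcal C,\ \text{ with equality only on the ray through }w_j^\circ. \tag{2}$$

Write $w_j^\circ$ as in (1). For $k\notin I$ with $k\neq j$, the vector $x_k^\perp$ is independent of $w_j^\circ$. So $\langle x_k^\perp,v\rangle\le26\tau\sqrt{6\log n}<1$, except with probability $n^{-3}$. A union bound gives

$$x_k^\top w_j^\circ<0\qquad\text{for all distinct }j,k\in P. \tag{3}$$

**Step 3: isolation.** Choose $m$ indices of $P$ and use them to index the neurons. Let $\theta^\circ$ have weights $w_j^\circ$ and $a_j=1$, and set $y^\circ=f(\theta^\circ)$.

Let $U$ be a product of closed balls around the $w_j^\circ$, small enough that (3) and $x_j^\top w_j>0$ hold throughout. Suppose $(w_j)\in U$ and $\sum_j\sigma(Xw_j)=y^\circ$. Then:

- The labels on $N$ are zero, so every $w_j$ lies in $\mathcal C$.
- Only neuron $j$ is active on sample $j$, so $x_j^\top w_j=\gamma_j$. By (2), $S(w_j)\ge1$.
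- Summing the labels over $I$ gives $\sum_jS(w_j)=m$.

So equality holds in (2), and $w_j=w_j^\circ$ for all $j$. By compactness, there is $\eta>0$ with $\|\sum_j\sigma(Xw_j)-y^\circ\|\ge\eta$ on $\partial U$.

Let $\mathcal U=\{\theta:a_j>0\ \forall j,\ (a_jw_j)_j\in\operatorname{int}U\}$. None of the balls contains zero, so every boundary point of $\mathcal U$ has $a_j>0$ and $(a_jw_j)_j\in\partial U$. Hence no path from $\theta^\circ$ with $\|f-y^\circ\|<\eta$ leaves $\mathcal U$. The zero-loss component of $\theta^\circ$ therefore consists of its rescalings. Lemma C.1 supplies another interpolant that has negative output weights. This proves part 1.

**Step 4: spurious valleys.** Take any $y$ with $\|y-y^\circ\|<\eta/2$ and $y_i<0$ for some $i\in N$. These labels form a nonempty open set. A path from $\theta^\circ$ with $\mathcal L\le\mathcal L(\theta^\circ)$ has $\|f-y^\circ\|<\eta$, so it stays in $\mathcal U$. There $f_i\ge0$, and hence $\mathcal L\ge y_i^2/2$. The global minimum is zero by Lemma C.1. ∎

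## C Proofs for the Main Component

The following is a version of the constructions of Baum (1988) and Bubeck et al. (2020) that depends continuously on the labels.

**Lemma C.1 (Corrector).** Suppose the inputs are in general position. There is a two-layer net with $K$ neurons and fixed output weights $\pm1$ whose first-layer weights depend continuously on $u\in\mathbb R^n$, vanish at $u=0$, and give output $u$.

*Proof.* Let $k=\lceil n/d\rceil$. For generic $e_1,e_2\in\mathbb R^d$, put $v(\varphi)=e_1\cos\varphi+e_2\sin\varphi$. Each $x_i^\top v(\varphi)$ changes sign exactly once in $(0,\pi)$, and these $n$ angles are distinct. Choose $0=\varphi_0<\dots<\varphi_k=\pi$ avoiding them, with at most $d$ of them in each interval. Put $v_j=v(\varphi_j)$ and $D_j=\operatorname{diag}(\mathbf 1\{Xv_j>0\})$.

The nonzero rows of $(D_j-D_{j-1})X$ are $\pm x_i^\top$ for the samples of the $j$-th interval. These rows are independent, so the range of this matrix contains every vector supported on those samples. Hence there are linear maps $\beta_j$ with $\sum_{j=0}^kD_jX\beta_j(u)=u$.

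Take $b$ so large that $|x_i^\top\beta_j(u)|\le b\|u\|\,|x_i^\top v_j|$ for all $i,j,u$. Then

$$\sum_{j=0}^k\Big[\sigma\big(X(b\|u\|v_j+\beta_j(u))\big)-\sigma\big(b\|u\|Xv_j\big)\Big]=\sum_{j=0}^kD_jX\beta_j(u)=u.\qquad∎$$

A *relay* is a pair of neurons with preactivations $s$ and $-s$. The next layer recovers $s$ as $\sigma(s)-\sigma(-s)$.

**Proof of Proposition 3.2.** We may assume that both nets are slack.

An idle neuron can trade places with any neuron of its layer. First move its incoming weights to those of the other neuron, then transfer the outgoing weights linearly. This preserves $f$, and it preserves idleness in the other layers. We may thus assume that the first $K$ neurons of layer 1, and the first two of each later layer, are idle in both nets. Reserve these neurons and move their incoming weights to zero.

Now wire the reserved neurons as a corrector followed by one relay per layer. This does not change $f$, because the corrector's first-layer weights are zero.

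Let $\theta_t$ interpolate the unreserved parts of the two nets linearly. At time $t$, let the corrector output

$$(1-t)f(\theta)+tf(\theta')-f(\theta_t).$$

This is continuous in $t$ and vanishes at both ends. The total output is $(1-t)f(\theta)+tf(\theta')$. ∎

## D Proofs for the Kernel Regime

Constants in this section depend only on $q$. Let $R$ be the Gram matrix of the vectors $x_i/\|x_i\|$. With probability $1-C/n$, its off-diagonal entries are at most $d^{-1/3}$ in absolute value. Fix an odd integer $p\ge3q+3$. By Gershgorin's theorem, the entrywise powers of $R$ then satisfy

$$\tfrac12I\preceq R^{\circ j}\preceq\tfrac32I\qquad(j\ge p). \tag{4}$$

### D.1 The Jacobian at Initialization

**Lemma D.1.** Assume (4). There is $p_0=p_0(q)>0$ such that, for every nonzero $v\in\mathbb R^n$ and $w\sim\mathcal N(0,I_d)$, the variable $F=\sum_iv_i\mathbf 1\{w^\top x_i>0\}$ is nonzero with probability at least $p_0$.

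*Proof.* Let $\mu_j$ be the normalized Hermite coefficients of $\mathbf 1\{z>0\}$. Then $\sum_j\mu_j^2=1/2$, and $\mu_p\ne0$ because $p$ is odd. The degree-$j$ part of $F$ has squared $L^2$-norm $\mu_j^2v^\top R^{\circ j}v$. By (4),

$$\|F_{\le p}\|_2^2\ge\tfrac12\mu_p^2\|v\|^2,\qquad\|F_{>p}\|_2^2\le\tfrac34\|v\|^2.$$

So $\|F_{\le p}\|_2^2\ge\kappa\|F\|_2^2$ for some $\kappa=\kappa(q)>0$.

Gaussian hypercontractivity states that $\|g\|_4\le3^{p/2}\|g\|_2$ for polynomials $g$ of degree at most $p$ (O'Donnell, 2014). With Hölder's inequality, it gives

$$\|F_{\le p}\|_2^2=\mathbb E[FF_{\le p}]\le\|F\|_2\cdot3^{p/2}\|F_{\le p}\|_2\cdot\mathbb P(F\ne0)^{1/4}.$$

Thus $p_0=\kappa^29^{-p}$ works. ∎

Let $D_{l,i}$ be the diagonal activation pattern of layer $l$ of $\omega$ on $x_i$. When $H\ge2$, for a matrix $V\in\mathbb R^{(m_2/2)\times2}$ define

$$B_{1,i}=I_2,\qquad B_{2,i}=D_{2,i}V,\qquad B_{l,i}=D_{l,i}W_lB_{l-1,i}\quad(l\ge3).$$

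**Lemma D.2.** There is $k_0=O(n/d+\log n)$ such that, with probability $1-C/n$:

1. No preactivation of $\omega$ on the data is zero.
2. The Jacobian $J_0$ of the outputs of $\omega$ with respect to the first $k_0$ rows of $W_1$ has rank $n$.
3. If $H\ge2$, there is $V$ such that, for all $i$, $B_{H,i}^\top a\ne0$ and each $B_{l,i}$ with $l\ge2$ has rank two after its first row is deleted.

*Proof.* Given $h_{l-1}(x_i)\ne0$, the preactivations of layer $l$ are almost surely nonzero and have independent uniform signs. By Hoeffding's inequality and a union bound, with probability $1-C/n$ every sample activates at least three neurons in every layer. This gives item 1.

Split the samples into $d$ groups of size at most $\lceil n/d\rceil$. Let $s_i\in\{0,1\}^{k_0}$ be the pattern of sample $i$ on the first $k_0$ neurons. Fix a group and reveal these neurons one at a time. While the group's pattern matrix lacks full row rank, apply Lemma D.1 to a vector in its left kernel. This shows that the next neuron raises the rank with probability at least $p_0$.

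Take $k_0=\lceil 16p_0^{-1}(\lceil n/d\rceil+\log n)\rceil$. A Chernoff bound shows that the group's vectors $s_i$ are independent except with probability $n^{-2}$. Take a union bound over the groups.

Now fix any collection of activation patterns with these properties. Row $i$ of $J_0$ is $b_i\otimes x_i$, where $b_i$ consists of the first $k_0$ entries of

$$D_{1,i}W_2^\top D_{2,i}\cdots W_H^\top D_{H,i}a.$$

With the patterns held fixed, the minors of $J_0$ are polynomials in the inputs and weights. Substitute $1$ for every entry of $W_2,\dots,W_H,a$, and the $g$-th basis vector for each $x_i$ in group $g$. Then $b_i$ is a positive multiple of $s_i$, and the rows are independent. So some $n\times n$ minor is a nonzero polynomial.

For item 3, fix $i$ and choose two active neurons other than the first in each layer $l\ge2$. Substitute $0/1$ matrices for $V,W_3,\dots,W_H$ that route the two coordinates through these neurons, and take $a$ to be all ones. This shows that the required minors, and $B_{H,i}^\top a$, are also nonzero polynomials.

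There are finitely many patterns, and $(X,\omega,V)$ has a density if we draw $V$ as an independent Gaussian. Almost surely, none of these polynomials vanishes. ∎

### D.2 Proof of Theorem 3.3

General position holds almost surely. Work on the event of Lemma D.2. Near $\bar\theta$, the map $f$ is polynomial and has surjective Jacobian. It remains to show that every $\theta$ close enough to $\bar\theta$ lies in $\mathcal M$. Put $u=f(\theta)$, which is as small as we wish. All the moves below keep the output equal to $u$.

**Step 1: freeing first-layer neurons.** Let $\Delta$ denote a change in the incoming weights of the first $k_0$ neurons of the positive copy. For small $\Delta$ the patterns do not change, so $f(\bar\theta+\Delta)=J_0\Delta$ exactly. By the submersion theorem, $\bar\theta$ has a neighborhood in which the fibers of $f$ are path connected. So we can move from $\theta$ to $\bar\theta+J_0^+u$, where $J_0^+$ is the pseudoinverse.

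Every first-layer neuron beyond the first $k_0$ now has the same incoming weights as its twin. Transferring outgoing weights makes $m_1/2-k_0\ge2K$ neurons idle. If $H=1$, the net is slack and we are done.

**Step 2: installing a signal.** Let $H\ge2$. Build two correctors from the idle neurons, starting with zero incoming weights. Together they produce an arbitrary signal $z_i\in\mathbb R^2$ on each sample. Wire them to add $Vz_i$ to the second-layer preactivations of the positive copy. For small $\Delta$ and $z$, the output on sample $i$ is exactly

$$(J_0\Delta)_i+g_i^\top z_i,\qquad g_i=B_{H,i}^\top a\ne0.$$

Move $(\Delta,z)$ linearly from $(J_0^+u,0)$ to $(0,z)$, where

$$z_i=u_i\,g_i/\|g_i\|^2. \tag{5}$$

For $l\ge2$, the difference between the activations of the two copies in layer $l$ is now $\delta_{l,i}=B_{l,i}z_i$. Put $\delta_{1,i}=z_i$. Each $\delta_{l,i}$ is a linear function of the activations of layer $l$, and this function does not depend on $i$.

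**Step 3: emptying the upper layers.** Say that the net *reads out at layer $l$* with vector $a_l$ if three conditions hold:

- layers $1,\dots,l$ are wired as in Step 2;
- the value $a_l^\top\delta_{l,i}$ is carried to the output by one relay in each higher layer;
- all other neurons above layer $l$ are idle and have zero incoming weights.

The output is then $g_i^\top z_i$ with gain $g_i=B_{l,i}^\top a_l$. After Step 2, the net reads out at layer $H$ with nonzero gains.

We pass from layer $l\ge2$ to layer $l-1$, keeping all gains nonzero and always setting $z$ by (5). We use the fact that the complement of finitely many linear subspaces of codimension two is path connected.

By Lemma D.2, each condition $B_{l,i}^\top a_l=0$ has codimension two, and a generic $a_l$ with first coordinate zero satisfies none of them. Move $a_l$ to such a vector. The first neuron of layer $l$ and its twin are now idle. Turn them into a relay that adds $a_{l-1}^\top\delta_{l-1,i}$ to the output, starting with $a_{l-1}=0$. The gains become

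$$g_i=B_{l,i}^\top a_l+B_{l-1,i}^\top a_{l-1}.$$

On the space of pairs $(a_l,a_{l-1})$ in which $a_l$ has first coordinate zero, each condition $g_i=0$ again has codimension two. So we can move from $(a_l,0)$ to $(0,a_{l-1})$ for a generic $a_{l-1}$. The other neurons of layer $l$ are then idle, and we set their incoming weights to zero. The net now reads out at layer $l-1$.

These finitely many paths of readout vectors do not depend on $u$, and the gains are bounded away from zero along them. For small $u$, the signal (5) is therefore small enough that the formula $\delta_{l,i}=B_{l,i}z_i$ remains valid throughout.

In the end the net reads out at layer 1. Only the $2K$ corrector neurons and one relay per later layer are in use, so the net is slack. ∎

### D.3 Proof of Proposition 3.4

Take $k_0=\lfloor m_1/4\rfloor$ and $E_j=\operatorname{diag}(\mathbf 1\{Xw_j>0\})$. Then

$$J_0J_0^\top\succeq\sum_{j\le k_0}\mathbf 1\{|a_j|\ge1\}\,E_jXX^\top E_j.$$

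With probability $1-C/n$, we have (4), $\|X\|^2\le Cn$ and $\|x_i\|^2\ge d/2$ for all $i$. Given $X$, the summands are independent and have norm at most $Cn$. Up to a constant and conjugation by $\operatorname{diag}(\|x_i\|)$, each has mean $\sum_r\mu_r^2R^{\circ(r+1)}$. By (4), each mean is at least $cd\,I$.

The matrix Chernoff bound (Tropp, 2012) applies to independent positive semidefinite $n\times n$ summands of norm at most $b$ whose means sum to at least $\mu I$. It states that their sum is at least $\frac\mu2I$ except with probability $ne^{-\mu/(8b)}$. Hence $J_0J_0^\top\succeq I$ with probability $1-C/n$.

With the same probability, all $|a_j|$ and $|w_j^\top x_i|$ are at least $n^{-3}$, and all entries of $X$ and $\omega$ are at most $n$ in absolute value. The cell on which all these signs are fixed thus contains a ball of radius $n^{-O(1)}$ around $\bar\theta$. On this ball, $J$ is bounded and Lipschitz with constants $n^{O(1)}$.

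In the coordinates $(|a_j|,|a_j|w_j)$, the cell is convex and $f$ is linear. So its fibers are path connected. Step 1 above then applies whenever $\theta$ and $\bar\theta+J_0^+f(\theta)$ lie in the cell. This holds within distance $n^{-O(1)}$ of $\bar\theta$. ∎

## E Proofs for the Rich Regime

We use three standard facts.

**(F1)** Along a run, $\frac{d}{dt}\mathcal L_\lambda=-\|\dot\theta\|^2$ for almost all $t$. This holds for locally Lipschitz functions definable in an o-minimal structure, which includes both of our losses (Davis et al., 2020).

**(F2)** A semialgebraic set has finitely many connected components, and each is path connected (Bochnak et al., 1998, Chapter 2).

**(F3)** For a continuous semialgebraic function $\mathcal L$, there are $\varepsilon_0>0$, a set $Z$, and a homeomorphism $\mathcal L^{-1}((0,\varepsilon_0))\to(0,\varepsilon_0)\times Z$ whose first coordinate is $\mathcal L$. This is a case of Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2).

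### E.1 Proof of Theorem 3.5

Suppose $\theta/\alpha\in\mathcal B$ and $\mathcal L\ge1/2$. Some sample has loss $\ell_i\ge1/(2n)$. The derivative of this loss in $f_i$ has absolute value $1-e^{-\ell_i}\ge1/(4n)$. By homogeneity,

$$\|\nabla\mathcal L\|\ge g:=\nu\alpha^{L-1}/(4n).$$

By (F1), the run travels a distance of at most $\mathcal L(\theta(0))/g\le n/g$ while both conditions hold. So $\|\theta/\alpha-\bar\theta\|\le4n^2/(\nu\alpha^L)\le\rho/2$. The loss decreases at rate at least $g^2$, and thus reaches $1/2$ at a finite time $T$ with $\theta(T)\in\alpha\mathcal B\subset\mathcal M$.

Join $\theta(t)$ to $\theta(T)$ along the first run. Continue to $\theta'(T')$ by Proposition 3.2, and then to $\theta'(t')$ along the second run. On this path $\mathcal L\le1/2<\log2$, so all margins $y_if_i$ are bounded below by a positive constant.

Multiply the path by a factor large enough to bring its loss below that of both endpoints. Connect the endpoints to the scaled path radially. Scaling up only increases positive margins, so the resulting path has no barrier. ∎

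### E.2 Proof of Theorem 3.6

Choose $s_0\ge1$ with $G\nu^{-2}\|y\|s_0^{-L}\le\rho/2$, and set $\alpha_0=2s_0$. Following Lyu et al. (2024), write $\theta(t)=s(t)\phi(t)$ with $s(t)=\alpha e^{-\lambda t}$. Then $s(T)=s_0$. Let $r=f(\theta)-y$.

**Up to time $T$.** While $\phi\in\mathcal B$, homogeneity and Euler's identity give

$$\dot\phi=-s^{L-2}J(\phi)^\top r,\qquad \dot r=-s^{2L-2}J(\phi)J(\phi)^\top r-\lambda L(r+y).$$

Therefore, for almost all $t$,

$$\tfrac{d}{dt}\|r\|\le-(\nu^2s^{2L-2}+\lambda L)\|r\|+\lambda L\|y\|. \tag{6}$$

Since $\frac d{dt}s^{-L}=\lambda Ls^{-L}$, this is equivalent to

$$\tfrac{d}{dt}\big[s^{-L}(\|r\|-\|y\|)\big]\le-\nu^2s^{L-2}\|r\|.$$

We have $\|r(0)\|=\|y\|$. Integrating gives

$$\|\phi(t)-\bar\theta\|\le G\int_0^ts^{L-2}\|r\|\le G\nu^{-2}\|y\|\,s(t)^{-L}.$$

For $t\le T$ the right side is at most $\rho/2$. So $\phi$ stays in $\mathcal B$ until time $T$, and $\theta(T)\in s_0\mathcal B\subset\mathcal M$.

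Put $\gamma=\nu^2s_0^{2L-2}$. From (6) and $T\ge\lambda^{-1}\log2$,

$$\|r(T)\|\le\|y\|\big(e^{-\gamma T}+\lambda L/\gamma\big)\le(L+1)\|y\|\lambda/\gamma.$$

Hence $\mathcal L_\lambda(\theta(T))\le A\lambda$, where

$$A=\tfrac12(L+1)^2\|y\|^2\gamma^{-2}+\tfrac12s_0^2(\|\bar\theta\|+\rho)^2.$$

By (F1), every late net satisfies

$$\mathcal L(\theta)\le A\lambda,\qquad\|\theta\|^2\le2A. \tag{7}$$

**Part 1.** The late nets of a run form a connected subset of the semialgebraic set $\{\mathcal L\le A\lambda\}$. By (F2), each is joined to $\theta(T)$ by a path in that set. Proposition 3.2 joins $\theta(T)$ to $\theta'(T')$ with no barrier.

**Part 3.** The set $\Gamma=\{\theta:f(\theta)=y,\ \|\theta\|^2\le2A\}$ has finitely many components, each compact and path connected. Choose $\eta>0$ so that distinct components are more than $3\eta$ apart, and so that every component within $\eta$ of $s_0\mathcal B$ meets $s_0\mathcal B$.

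By compactness, there is $\lambda_0$ such that, for $\lambda\le\lambda_0$, every point satisfying (7) is within $\eta$ of $\Gamma$. The late nets form a connected set, so they are all within $\eta$ of a single component. Since $\theta(T)\in s_0\mathcal B$, this component meets $s_0\mathcal B$, and hence lies in $\mathcal M$.

Consequently, every late net of zero loss lies in $\mathcal M$ when $\lambda\le\lambda_0$. By (7), every limit of late nets as $\lambda\to0$ belongs to $\Gamma$. It is within $\eta$ of a component contained in $\mathcal M$, so it belongs to that component. Proposition 3.2 now gives part 3.

**Part 2.** Decrease $\lambda_0$ so that $A\lambda_0<\varepsilon_0$, with $\varepsilon_0$ from (F3), and do the same for the second run. Let $\varepsilon$ be the larger loss of the two late nets. If $\varepsilon=0$, both lie in $\mathcal M$ by the previous paragraph, and Proposition 3.2 applies.

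If $\varepsilon>0$, define a map from $\{\mathcal L<\varepsilon_0\}$ to $\{\mathcal L\le\varepsilon\}$ as follows. It is the identity where $\mathcal L\le\varepsilon$. Where $\mathcal L\ge\varepsilon$, it sends $(\ell,z)$ to $(\varepsilon,z)$ in the coordinates of (F3). The two definitions agree at $\mathcal L=\varepsilon$, so the map is continuous. Applying it to the path from part 1 fixes the endpoints and gives a path with no barrier. ∎
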